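# Semi-Asymmetric Graph Traversal without Chunks: A Short Proof of the Sage edgeMap Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sage graph engine of Dhulipala et al. keeps an $n$-vertex graph in read-only memory and traverses it using $O(n)$ writable words. Its main theorem says that this space suffices for a work-efficient, logarithmic-depth edgeMap, the primitive that computes the next frontier of a traversal from the current one. The original proof uses three levels of chunking, a parallel merge, and thread-local allocators.

In this paper, we prove the theorem with one prefix sum, one parallel pass over the edges, and one filter. The setting is that of the original theorem: the graph is stored as adjacency arrays, the user's functions take constant work, and the scheduler's thread records are not counted as memory. For a frontier $U$ given as an array, with degree sum $d$, the algorithm takes $O(1+|U|+d)$ work, $O(\log n)$ depth, and $O(n)$ words, all in the worst case. It uses no randomness and no read-modify-write instructions. The idea is to index the output buffer by edges when $d\le n$, and by vertices when $d>n$.

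## 1 Introduction

Non-volatile main memory (NVRAM) lets one machine hold a graph much larger than its DRAM, but writing to it is costly. Dhulipala, McGuffey, Kang, Gu, Blelloch, Gibbons, and Shun [7] therefore proposed leaving the graph untouched in NVRAM and confining mutable state to $O(n)$ words of DRAM. They formalized this setting as the *Parallel Semi-Asymmetric Model* (PSAM) and built the Sage engine for it.

Most algorithms in Sage, including those for breadth-first search, shortest paths, and connectivity, rest on one theorem, which is the first theorem of [7, Section 4]. It states that the edgeMap primitive of Ligra [11] can be run in the PSAM with work proportional to the number of edges leaving the frontier, $O(\log n)$ depth, and $O(n)$ words. The difficulty is that far more than $n$ edges may leave the frontier. Any of them may produce an output, and they cannot each be given a memory cell. Sage resolves this by allocating output space on demand. Later frontier structures use randomized insertion [13] or trees of atomically updated bits [9]. This suggests a question:

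> *Does a memory-efficient edgeMap need any data structure beyond fixed arrays?*

We show that it does not. If at most $n$ edges leave the frontier, then one cell per edge fits in the memory bound. If more than $n$ edges leave it, then clearing and scanning one cell per vertex fits in the work bound. Both layouts go back to Ligra. Our observation is that switching between them at $n$ already proves the theorem.

The contributions of this paper are as follows.

1. A short, self-contained proof of the edgeMap theorem, by an algorithm that accesses memory only through ordinary reads and writes (Section 4.2). Its depth on uncompressed graphs is $O(\log n)$ at every edge density.
2. As a consequence, the breadth-first search theorem of [7], without compare-and-swap (Section 4.3).

Two short appendices, which the proof does not need, treat thread records and compressed graphs. We do not revisit the graph filter of [7] or its problem-specific analyses.

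## 2 Preliminaries

**Graph Notation.** The graph $G$ has vertices $0,\dots,n-1$, where $n\ge2$, and $m$ edges, with no loops or parallel edges. It is stored in compressed sparse row (CSR) form, that is, as ordinary adjacency arrays. Thus $\deg(u)$ and the $j$-th neighbor $N(u)[j]$ can be read in constant work. For a directed graph these refer to out-edges. We call $v$ the *target* of $(u,v)$. We write $d_G$ for the largest finite distance in $G$, and $d_{avg}=\lceil m/n\rceil$.

**Parallel Primitives.** We use three textbook operations [8].

- A *parallel loop* (parfor) over $k$ indices forks by halving the range. This adds $O(k+1)$ work and $O(\log(k+2))$ depth to the cost of the loop bodies.
- *Scan* maps $x_0,\dots,x_{k-1}$ to the sums $\sum_{h<i}x_h$ and the total. It computes subtree sums up a balanced binary tree and then passes offsets down.
- *Filter* packs the entries of a length-$k$ array that pass a constant-work test. It scans the 0/1 test results to find each survivor's position.

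Scan and Filter each take $O(k+1)$ work and words, and $O(\log(k+2))$ depth.

**The edgeMap Primitive.** A *vertexSubset* is an array of distinct vertices, in any order. The inputs to edgeMap are $G$, a vertexSubset $U$, and boolean functions $C$ and $F$. For every edge $(u,v)$ with $u\in U$, it evaluates $C(v)$ and, if the result is true, calls $F(u,v)$. The edge *succeeds* if both return true. The output is a vertexSubset consisting of the targets of the successful edges.

As usual [6], $C$ and $F$ take constant work. They may update vertex data that the caller keeps in DRAM, so the set of successful edges can depend on the schedule. Correctness refers to the edges that succeed in the execution at hand. Any number of edges into the same target may succeed.

## 3 Parallel Semi-Asymmetric Model

### 3.1 Model Definition

The PSAM [7] has an unbounded *large-memory*, which holds $G$, and a *small-memory* of $O(n)$ words. A word has $\Theta(\log n)$ bits. Writing to the large-memory costs $\omega>1$, and every other instruction costs 1. A thread may fork two children, and it resumes when both have finished. The *work* of a computation is its total cost, and the *depth* is the largest cost of a chain of dependent instructions.

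Threads are asynchronous. As in the underlying binary-forking model [2], memory accesses take effect in some total order consistent with the dependencies. In particular, once a parallel loop has finished, a cell written during the loop holds one of the values written to it.

### 3.2 Discussion

The memory bound counts the words that an algorithm stores in small-memory. We make no assumption about their initial contents, so no preprocessing or cleanup between calls is hidden in our bounds.

As in [7], the records that a scheduler keeps for threads are not part of this count. Appendix A shows that under work stealing they also fit in $O(n)$ words on up to $n/\log n$ processors. It also shows that if they are charged under every possible schedule, then no algorithm has both logarithmic depth and $O(n)$ memory on dense graphs.

## 4 Semi-Asymmetric Graph Traversal

We prove the following theorem.

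**Theorem 1** (the edgeMap theorem of [7]). *Let $G$ be stored in CSR form, and let $C$ and $F$ take constant work. Given a vertexSubset $U$ with $d=\sum_{u\in U}\deg(u)$, edgeMap can be performed in the PSAM with $O(1+|U|+d)$ work, $O(\log n)$ depth, and $O(n)$ words of small-memory. The bounds hold in the worst case, and nothing is written to the large-memory.*

The work is written as $O(d)$ in [7], which is the same bound when $U$ is nonempty and has no isolated vertices. Otherwise the extra term is unavoidable. Even if $U$ consists only of isolated vertices, an algorithm must read all of it, since an unread entry could have been a vertex with a successful edge.

### 4.1 Existing Traversals

Ligra's sparse traversal [11] gives each of the $d$ edges its own output cell, located by a prefix sum of the degrees. Its dense traversals, one of which also pushes along out-edges, use one cell per vertex. By default Ligra switches to a dense traversal only when $|U|+d$ exceeds a constant fraction of $m$. The sparse traversal may therefore use $\Theta(m)$ words, and so may the blocked version in GBBS [6].

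Sage's edgeMapChunked [7, Appendix A] redesigns the sparse traversal. It cuts adjacency lists into *blocks* of $d_{avg}$ edges, and assigns the blocks to *groups* by a prefix sum and a parallel merge. Each group is processed sequentially and appends its output to a vector of *chunks* drawn from a thread-local allocator. Finally, the chunks are gathered, scanned, and copied. Blocks of size $d_{avg}$ are what keep the number of block records at $O(n)$ in that analysis, and the depth it derives for them is $O(\log n+d_{avg})$.

### 4.2 Memory-Efficient Traversal: edgeMapSlots

**Algorithm.** Algorithm 1 uses a buffer $A$ with $\min(d,n)$ *slots*. A successful edge writes its target $v$ into a slot and records that slot in $L[v]$. The array $L$ has length $n$ and is never initialized. Its only purpose is to select one copy of each target.

**Algorithm 1:** edgeMapSlots$(G,U,F,C)$

```
1  (Off, d) := Scan(deg(U[0]), ..., deg(U[|U|-1]))
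2  s := min(d, n);  set A[0], ..., A[s-1] to ⊥ in parallel
3  parfor i in [0, |U|), parfor j in [0, deg(U[i])) do
4      v := N(U[i])[j]
5      if C(v) and F(U[i], v) then
6          t := (Off[i] + j  if d ≤ n,  else v)       // slot of this edge
7          A[t] := v;  L[v] := t
8  return Filter of the entries A[t], 0 ≤ t < s,
          with A[t] ≠ ⊥ and L[A[t]] = t
```

The next two paragraphs prove Theorem 1.

**Correctness.** Every slot lies in $[0,s)$, and *edges with the same slot have the same target*. Indeed, if $d\le n$, the values $\mathit{Off}[i]+j$ number the edges from $0$ to $d-1$ without repetition, and if $d>n$, the slot is the target. Hence, in every execution, after the loop we have

$$A[t]=v \iff \text{some successful edge into } v \text{ has slot } t. \tag{1}$$

By (1), Line 8 reads $L[v]$, and can return $v$, only if $v$ is the target of a successful edge. For each such $v$, Line 7 has written $L[v]$, so $L[v]$ is the slot of a successful edge into $v$. By (1) again, $A[L[v]]=v$. Thus $v$ passes the test on Line 8 at position $t=L[v]$ and at no other position, so it is returned exactly once.

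**Memory Usage, Work, and Depth.** Lines 1, 2, and 8 are a Scan, a parallel loop, and a Filter on $|U|$ or $s$ items. Lines 3–7 are two nested parallel loops, each with at most $n$ indices, doing constant work for each of the $d$ edges. Since $s\le d$, the work is $O(1+|U|+d)$. Since $s\le n$ and $|U|\le n$, each of the arrays $\mathit{Off}$, $A$, $L$, and the output has at most $n$ entries, and Scan and Filter use $O(n)$ further words. All of these lie in small-memory. There are four consecutive phases, each of depth $O(\log n)$. ∎

### 4.3 Case Study: Breadth-First Search

**Algorithm.** Given a source $r$, set $P[r]=r$ and $P[v]=\infty$ for all $v\ne r$. Let $C(v)$ test whether $P[v]=\infty$, and let $F(u,v)$ write $P[v]:=u$ and return true. Starting from $U=\{r\}$, replace $U$ by edgeMapSlots$(G,U,F,C)$ until it is empty. Since Algorithm 1 removes duplicates, $F$ needs no compare-and-swap.

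**Work-Depth Analysis.** Let $V_k$ be the set of vertices at distance $k$ from $r$. We claim that round $k$ starts with $U=V_k$, and with $P$ finite exactly on $V_0\cup\dots\cup V_k$. This holds for $k=0$.

In round $k$, every target lies in $V_0\cup\dots\cup V_{k+1}$, so only vertices of $V_{k+1}$ can pass $C$. Each $v\in V_{k+1}$ is tested at least once. Its earliest test returns true, because every write to $P[v]$ follows a test of $v$. So the output is $V_{k+1}$, which proves the claim. Moreover, each value written to $P[v]$ is a vertex of $V_k$ with an edge to $v$, so $P$ ends as a BFS tree.

The frontiers are disjoint and there are at most $d_G+1$ rounds. Summing the bounds of Theorem 1, and reusing the same arrays in every round, gives the second theorem of [7].

**Theorem 2.** *For a graph in CSR form, a BFS tree can be computed in the PSAM with $O(n+m)$ work, $O((d_G+1)\log n)$ depth, and $O(n)$ words of small-memory. Under the assumption $m=\Omega(n)$ made in [7], the work is $O(m)$ and the depth is $O(d_G\log n)$.*

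## 5 Related Work

Theorems 1 and 2 and the PSAM are due to Dhulipala et al. [7]. The closest algorithm to ours is Ligra's, by Shun and Blelloch [11]. The two cases of Line 6 are the output layouts of its sparse traversal and its write-based dense traversal. Choosing a layout from the degree sum also comes from Ligra, as does removing duplicates by writing to a vertex-indexed array and checking which write survived. Burkhardt [5] uses the latter device in a PRAM breadth-first search. The mutually pointing arrays $A$ and $L$, with $L$ uninitialized, resemble the sparse sets of Aho, Hopcroft, and Ullman [1] and Briggs and Torczon [4]. We claim none of these ingredients as new. What we add is that, with the switch placed at $n$, they meet the three bounds of Theorem 1 simultaneously. We are not aware of an earlier proof of the theorem along these lines.

Other ways of collecting a frontier use more machinery or a stronger model. Leiserson and Schardl [10] use a tree-based bag implemented as a reducer. The hash bag of Wang et al. [13] uses $O(n)$ words and relies on random probing, compare-and-swap, and sampling to decide when to grow. The Toggle Tree of Jiang et al. [9] needs only $O(n)$ bits. It relies on atomic bitwise operations, and its work bound for inserting $k$ vertices is $O(k(1+\log_w(n/k)))$ for word size $w$. One can also append to a shared array with fetch-and-add. That gives logarithmic depth in a model that charges constant depth for arbitrarily many increments of one counter, such as the fetch-and-add variant in [6]. Algorithm 1 needs no such instruction.

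## 6 Conclusion

The edgeMap theorem of Sage follows from using a buffer of size $\min(d,n)$: being at most $d$ gives the work bound, and being at most $n$ gives the memory bound. Our claims concern asymptotic cost in the PSAM. Sage's edgeMapChunked was also designed for cache performance, which the model does not measure, and we have not compared the two algorithms experimentally.

## Appendix A: Memory Usage of Threads

Here we additionally charge $\Theta(1)$ words for every live thread, whether running or suspended.

**Work Stealing.** Blumofe and Leiserson [3] show that work stealing runs a fully strict computation with work $W$, depth $D$, and serial stack space $S_1$ on $p$ processors in expected time $O(W/p+D)$, using stack space at most $pS_1$. Fork-join computations are fully strict. Forks in Algorithm 1 nest to depth $O(\log n)$, so $S_1=O(\log n)$. The total memory is therefore $O(n+p\log n)$, which is $O(n)$ for $p\le n/\log n$.

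**Arbitrary Schedules.** Let $g=\max(1,\lceil d/n\rceil)$, and let each iteration of the inner loop on Line 3 handle up to $g$ consecutive neighbors sequentially. The number of iterations is

$$\sum_{u\in U}\lceil\deg(u)/g\rceil\le |U|+d/g\le 2n.$$

So only $O(n)$ threads are live at any time, under any schedule. The slots, the correctness proof, and the work bound are unchanged, and the depth becomes $O(\log n+d/n)$. For $p\le n$ we have $d/n\le d/p$, so the expected time under work stealing is still $O((|U|+d)/p+\log n)$.

The term $d/n$ is necessary under this accounting. Suppose that an algorithm of worst-case depth $D$ has at most $cn$ live threads under every schedule. Run all of its ready threads in lockstep. It finishes within $D$ steps and so executes at most $cnD$ instructions. When $C$ is always true it must call $F$ on all $d$ edges, and hence $D\ge d/(cn)$.

## Appendix B: Compressed Graphs

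In the parallel compressed format of Ligra+ [12], each adjacency list is cut into blocks of $b$ neighbors, the last possibly shorter. We assume that a block can be located in constant work, and decoded sequentially with a constant number of registers and constant work per neighbor.

Let the inner loop on Line 3 range over the blocks of $U[i]$. Entry $h$ of block $q$, both counted from zero, has index $j=qb+h$. Lines 5–7 can therefore be applied to each neighbor as it is decoded, and nothing is stored per block. The proof in Section 4.2 then gives $O(1+|U|+d)$ work, $O(\log n+b)$ depth, and $O(n)$ words for every block size $b$. Taking $b=d_{avg}$ recovers the bound for compressed graphs in [7].
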